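# The Nearest Neighbor Rule Can Be Almost Always Wrong in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Devroye showed that every discrimination rule has worst-case probability of error at least 1/2 at each sample size, even when the Bayes risk is zero. We determine how far 1/2 can be raised for the k-nearest neighbor rule, where k = 2m − 1 is odd. In Euclidean space of large dimension d, with sample size $n\ge k2^{d/17}$, the worst case lies between $1-2^{-dm/401}$ and $1-2^{-0.402dm}$. For the maximum norm and $n\ge 4kd^d$, it is $1-2^{-m(d-O(\log d))}$. In Hilbert space we construct one distribution with Bayes risk zero for which the probability of error tends to one whenever $k/n\to0$. The probability of a correct decision can be made to vanish like k/n, up to an arbitrarily slowly growing factor. For fixed k, no distribution on a separable Hilbert space makes it o(1/n).

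**Index Terms**—Nearest neighbor rule, probability of error, distribution-free inequalities, kissing number, algebraic geometry codes, Hilbert space.

## I. Introduction

This paper asks how much worse than a coin toss the nearest neighbor rule can be on a problem without noise.

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed, with X in a separable normed space and $Y\in\{0,1\}$. The *Bayes risk* $R^*$ is the infimum of $P(g(X)\ne Y)$ over Borel functions g. Throughout, $k=2m-1\le n$. The *k-nearest neighbor rule* estimates Y by the majority label of the k data points closest to X, with distance ties broken at random. Its probability of error is $R_{n,k}$. For a given norm on $\mathbb R^d$, put

$$W_{n,k}=\sup\{R_{n,k}: R^*=0,\ X\text{ has a density}\}.$$

Devroye [6] proved two lower bounds that apply to all rules. First, at each n the supremum of the probability of error over distributions with $R^*=0$ is at least 1/2. Second, one distribution can keep the excess over $R^*$ above a prescribed null sequence for infinitely many n. A version for all n is given in [7, Theorem 7.2]. For the class of all rules the constant 1/2 is best possible, since the rule that always answers $Y_1$ never exceeds it.

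Particular rules can do worse. Bleakley and Ramdas [3] showed that, with one training point from each class, the nearest neighbor rule can be worse than chance even on the line. Kowalczyk and Chapelle [11] studied "anti-learning" on configurations in which all distances between the classes are shorter than those within a class. The dimension of their configurations grows linearly with the number of points. Our first two theorems show that the smallest possible probability of a correct decision is exponential in dk.

**Theorem 1:** (a) There is an absolute constant $d_0$ such that for every $\ell_p$ norm, $1\le p<\infty$, all $d\ge d_0$ and all $n\ge k2^{d/17}$,

$$W_{n,k}\ge 1-2^{-dm/401}.$$

(b) For the maximum norm, all $d\ge2$ and all $n\ge4kd^d$,

$$W_{n,k}\ge 1-(37d\,2^{-d})^m.$$

For the converse, let τ be the largest number of vectors $x_1,\dots,x_\tau\in\mathbb R^d$ such that $\|x_i-x_j\|>\max(\|x_i\|,\|x_j\|)$ whenever $i\ne j$.

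**Theorem 2:** For every norm on $\mathbb R^d$, every distribution of (X, Y) and every $n\ge k$,

$$R_{n,k}\le 1-\frac1{(m+1)(\tau+1)^m}.$$

Here $\tau+1\le3^d$ for every norm, $\tau\le2^d$ for the maximum norm, and $\tau\le2^{(0.401+o(1))d}$ for the Euclidean norm.

Thus, for large d and for n as in Theorem 1,

$$2^{-0.402dm}\le 1-W_{n,k}\le2^{-dm/401}\qquad\text{(Euclidean norm)},$$

$$(2^{-d}/3)^m\le 1-W_{n,k}\le(37d\,2^{-d})^m\qquad\text{(maximum norm)}.$$

The distributions in Theorem 1 depend on n. They must, because in $\mathbb R^d$ we have $R_{n,k}\to0$ when $R^*=0$ and $k/n\to0$ [15], [7, Ch. 5]. To strengthen Devroye's second bound in the same way, we pass to the Hilbert space $\ell_2$ of square-summable sequences.

**Theorem 3:** Let ω be any function with $\omega(s)\to\infty$ as $s\to\infty$. There are a distribution on $\ell_2\times\{0,1\}$ with $R^*=0$ and a number $s_1$ such that

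$$R_{n,k}\ge1-\frac kn\,\omega\!\left(\frac nk\right)$$

for all n and all odd k with $n/k\ge s_1$.

**Theorem 4:** For every distribution of (X, Y) with X in a separable Hilbert space, and every fixed odd k,

$$\limsup_{n\to\infty}\,n(1-R_{n,k})>0.$$

With $\omega(s)=\log s$, Theorem 3 gives one noiseless problem on which $R_{n,k_n}\to1$ for *every* odd sequence $k_n=o(n)$. On this problem, the rule that follows the minority of the neighbors is consistent.

The inconsistency of nearest neighbor rules in infinite dimension is known from Cérou and Guyader [4] and Collins, Kumari and Pestov [5], who build on work of Preiss; see [12]. In Preiss's example one class is hidden behind atoms of the other. The atoms themselves are eventually classified correctly, so the error stays bounded away from one. In Theorem 3 each class hides the other. To our knowledge, neither convergence to one for a fixed distribution nor the rate in Theorems 3 and 4 was known.

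We borrow three devices. The tree in Theorem 3 elaborates that of Preiss. The coset construction in Theorem 1(a) comes from work on codes with many short vectors [2], [8], and Karthik and Manurangsi [10] used such bipartite configurations for the closest pair problem. Lemma 2 is a Besicovitch maximal inequality, whose relation to kissing numbers is due to Aldaz [1].

We do not determine the constant in the Euclidean exponent, nor whether ω can be bounded in Theorem 3.

## II. Proofs

Let μ be the law of X, and let $\mu_y(\cdot)=P(X\in\cdot,\,Y=y)$. Write $B(x,r)$ and $B^\circ(x,r)$ for the closed and open balls. When the data are ordered by distance from X, the rule is correct exactly when the mth point with label Y precedes the mth point with the other label. A missing mth point is placed at infinity.

We break ties with independent uniform [0, 1] variables $U_i$. For fixed x, put $\rho_i=\|X_i-x\|$ and

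$$T_i=(1-U_i)\mu(B^\circ(x,\rho_i))+U_i\,\mu(B(x,\rho_i)).$$

The $T_i$ are independent and uniform on [0, 1], and almost surely they order the data as the rule does. Define

$$a_{x,y}(t)=P(T_1\le t,\ Y_1=y).$$

Each $t\in(0,1)$ can be written as $(1-u)\mu(B^\circ(x,r))+u\mu(B(x,r))$ with $u\in[0,1]$. Then $a_{x,y}(t)$ is the same expression with $\mu_y$ in place of μ. This gives two facts.

(A) If $\mu_y(B)\ge\theta\mu(B)$ for all closed balls B centered at x, then $a_{x,y}(t)\ge\theta t$ for all $t\in[0,1]$.

(B) Always $a_{x,y}(t)\le t$. If B is a closed ball centered at x with $\mu(B)\ge t$, then $a_{x,y}(t)\le\mu_y(B)$.

Call a nonempty finite labeled set $S\subset\mathbb R^d$ a *D-configuration*, for an integer $D\ge1$, if there is a ρ with two properties. Distinct points with the same label are at distance greater than ρ, and each point has at least D points of the other label at distance less than ρ.

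**Lemma 1:** If S is a D-configuration and $nD\ge2m|S|\ln(2D)$, then

$$1-W_{n,k}\le\left(\frac{13\ln(2D)}D\right)^m.$$

*Proof:* Put $z=2m\ln(2D)$, and take $J=\lfloor nD/(z|S|)\rfloor\ge1$ widely separated translates of S. Replace each point by a small ball that carries its label and has probability $\pi=1/(J|S|)$, spread uniformly. Take the balls so small that they are disjoint and the strict distance inequalities persist. Then X has a density, $R^*=0$, and $z\le n\pi D\le2z$.

Condition on X. Let V count the data in the ball containing X, and let Z count the data in D neighboring balls of the other label. If $V<m$ and $Z\ge m$, the rule is wrong. Now

$$P(V\ge m)\le\frac{(n\pi)^m}{m!}\le\left(\frac{4e\ln(2D)}D\right)^m$$

and

$$P(Z<m)\le2^mE\,2^{-Z}=2^m(1-\pi D/2)^n\le2^me^{-z/2}=D^{-m}.$$

The lemma follows because $4e\ln(2D)+1\le13\ln(2D)$. ∎

*Proof of Theorem 1:* (a) We use two published facts.

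1) If a curve of genus g over a finite field has more than L rational points, and $0\le w<L$, then there is a linear code over that field of length L, minimum distance at least $w+1$ and dimension at least $L-w-g$ (Goppa's bound; see [14, Ch. 2]).

2) For primes $N\ne11$, the modular curve $X_0(N)$ over $\mathbb F_{121}$ has genus $(1+o(1))N/12$ and at least $(10-o(1))N/12$ rational points as $N\to\infty$ [16].

Put $L=\lfloor d/121\rfloor$ and $w=\lfloor L/2\rfloor$. The ratio of consecutive primes tends to one. Hence there is a linear code $C\subset\mathbb F_{121}^L$ with minimum distance at least $w+1$ and at most $121^{w+L/10+o(L)}$ cosets. Some coset $C'$ therefore contains

$$D\ge\binom Lw\frac{120^w}{121^{w+L/10+o(L)}}=\left(2\sqrt{120/121}\;121^{-1/10}\right)^{L-o(L)}$$

words of Hamming weight w. The base exceeds $2^{0.3021}$. Since C has no word of weight w, we have $C'\ne C$.

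Label C by 0 and $C'$ by 1. Distinct words with the same label are at Hamming distance at least $w+1$. Adding any of the D words to a member of C gives a member of $C'$ at distance w. Subtracting it from a member of $C'$ gives a member of C at distance w.

Replace the 121 symbols by the standard basis vectors of $\mathbb R^{121}$. Hamming distance h becomes $\ell_p$ distance $(2h)^{1/p}$. After padding with zeros, we have a D-configuration in $\mathbb R^d$ with

$$|S|\le2\cdot121^L\le2\cdot2^{d/17}.$$

Since $0.3021/121>1/401$, we have $13\ln(2D)/D\le2^{-d/401}$ for all large d. In particular, the hypothesis of Lemma 1 holds when $n\ge k2^{d/17}$, and (a) follows.

(b) Label $\{0,2,\dots,2d-2\}^d$ by 0 and $\{1,3,\dots,2d-1\}^d$ by 1. Distinct points with the same label are at distance at least 2. Join the pairs at distance 1. The resulting graph has $2d^d$ vertices and $(2d-1)^d$ edges, so the number of edges per vertex is

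$$2^{d-1}\left(1-\frac1{2d}\right)^d\ge2^{d-2}=:D.$$

Repeatedly delete a vertex of current degree less than D. Each deletion removes fewer than D edges, so some vertices survive. They form a D-configuration with $\rho=3/2$. Lemma 1 applies when $n\ge4kd^d$, because $\ln(2D)\le D$. Finally, $13\ln(2D)/D\le37d\,2^{-d}$. ∎

**Lemma 2:** Let ν and ν′ be finite Borel measures on $\mathbb R^d$, and let $\lambda>0$. The set

$$Q=\{x:\nu'(B(x,r))>\lambda\nu(B(x,r))\text{ for some }r\ge0\}$$

satisfies $\nu(Q)\le c:=\tau\nu'(\mathbb R^d)/\lambda$.

*Proof:* By right continuity we may restrict r to the positive rationals. For $x\in Q$, let $B_x$ be the ball given by the first suitable radius in a fixed enumeration. Put $Q_\varepsilon=\{x\in Q:\nu'(B_x)\ge\varepsilon\}$. These Borel sets increase to Q as $\varepsilon\downarrow0$, so it suffices to rule out $\nu(Q_\varepsilon)>c$.

Suppose this inequality holds, and draw N independent points from ν conditioned on $Q_\varepsilon$. Scan them in order of decreasing radius, and keep a point unless it lies in the ball of a point already kept. The kept balls cover all N points.

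The distance between two kept centers exceeds both radii. By the definition of τ, no point of $\mathbb R^d$ lies in more than τ kept balls. Their ν′-masses therefore sum to at most $\tau\nu'(\mathbb R^d)$. It follows that there are at most $K=\lfloor\tau\nu'(\mathbb R^d)/\varepsilon\rfloor$ of them, and that their ν-masses sum to at most c.

By a union bound over the possible sets of kept indices, the probability that such a cover exists is at most

$$(N+1)^K\big(c/\nu(Q_\varepsilon)\big)^{N-K}.$$

This tends to zero as $N\to\infty$, although the cover always exists. ∎

*Proof of Theorem 2:* Let $\Theta(x,y)$ be the largest $\theta\in[0,1]$ for which the hypothesis of (A) holds. Apply Lemma 2 to $(\mu_0,\mu_1)$ and to $(\mu_1,\mu_0)$, and add. This gives $P(\Theta(X,Y)<1/(1+\lambda))\le\tau/\lambda$. Taking $\lambda=\tau/u$, we obtain

$$P\left(\Theta(X,Y)<\frac u{\tau+1}\right)\le u,\qquad0<u<1.\tag{1}$$

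Condition on $(X,Y)=(x,y)$, and write $\theta=\Theta(x,y)$. Let $V_i=T_i$ if $Y_i=y$, and $V_i=3-T_i$ otherwise. Decreasing $V_i$ moves a point of label y earlier, moves a point of the other label later, or replaces a point of the other label by one of label y. Each of these changes preserves a correct decision. By (A), for $0\le t\le1$,

$$P(V_i\le t)\ge\theta t,\qquad P(V_i\ge3-t)\le(1-\theta)t.$$

So $V_i$ is stochastically no larger than it would be if the label were independent of $T_i$ and equal to y with probability θ. In that model the first m neighbors all have label y with probability $\theta^m$. Hence the conditional probability of a correct decision is at least $\theta^m$. By (1),

$$1-R_{n,k}\ge E\,\Theta(X,Y)^m\ge\int_0^1\left(\frac u{\tau+1}\right)^mdu=\frac1{(m+1)(\tau+1)^m}.$$

It remains to bound τ. For the maximum norm, no closed orthant contains two of the vectors $x_i$, so $\tau\le2^d$. For any norm the $x_i$ are nonzero, and we put $\hat x_i=x_i/\|x_i\|$. If $\|x_i\|\ge\|x_j\|$ and $i\ne j$, then

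$$\|x_i\|<\|x_i-x_j\|\le\|x_i\|-\|x_j\|+\|x_j\|\,\|\hat x_i-\hat x_j\|.$$

Thus $\|\hat x_i-\hat x_j\|>1$. The open balls of radius 1/2 about 0 and the $\hat x_i$ are disjoint and lie in $B(0,3/2)$, so $\tau+1\le3^d$. In the Euclidean case τ is at most the kissing number, which is at most $2^{(0.401+o(1))d}$ [9]. ∎

*Proof of Theorem 3:* We build nested clusters. Each cluster has a *guard*, a cluster of the other label that is closer to its points than most of those points are to each other.

*The tree.* Choose $1\le s_1<s_2<\cdots$ tending to infinity, with $\omega(s)\ge42(j+1)$ for $s\ge s_j$. Choose positive numbers $b_j$, $j\ge1$, with

$$b_1\le\tfrac14,\qquad b_{j+1}\le b_j^2,\qquad b_j\le s_j^{-2},$$

and put $b_0=1-\sum_{j\ge1}b_j>0$.

Each node v has *special* children $v^1,v^2,\dots$. Each node other than the root $v_0$ also has finitely many *ordinary* children. We fix their numbers, and index the nodes, by a first-in first-out queue that initially holds $v_0^1$. At step $j=1,2,\dots$:

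1) remove the first node, call it $v_j$, and give it $\lceil b_j^{-2}\rceil$ ordinary children;

2) append these children, and then $v_j^1$;

3) if $v_j$ is itself a special child $v^i$, append $v^{i+1}$.

Every node receives an index, and a child has a larger index than its parent.

The guard of an ordinary child u of v is $u^*=v^1$. The guard of a special child $u=v^i$ is $u^*=v^{i+1}$. In both cases $u^*$ has a larger index than u.

Give the root label 0. Ordinary children inherit the label of their parent, and $v^i$ has the label of v plus i modulo 2. Thus u and $u^*$ have different labels.

*The distribution.* Take orthonormal vectors in $\ell_2$: a vector $e_u$ for each ordinary node u, and a vector $f_v$ for each node v. Let $\delta_1=1/2$ and $\delta_{i+1}=\delta_i+0.52\cdot10^{-i}$. Define centers and radii by $c(v_0)=0$, $r(v_0)=1$, and

$$
\begin{aligned}
c(u)&=c(v)+\sqrt{0.02}\,r(v)e_u,&r(u)^2&=0.98\,r(v)^2&&(u\text{ an ordinary child of }v),\\
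c(v^i)&=c(v)+\delta_i\,r(v)f_v,&r(v^i)&=10^{-i}r(v).
\end{aligned}
$$

Along an infinite path from the root that contains only finitely many special nodes, the centers converge. Let S be the set of these limits. Let S(u) consist of those whose path passes through u. For $u\ne v_0$, let K(u) consist of those whose path passes through u and is ordinary thereafter. The set K(u) is compact, and its points are at distance exactly r(u) from c(u).

For $x\in S(u)$, the vector $x-c(u)$ involves only $f_u$ and the basis vectors of proper descendants of u. Therefore, if the path of x′ avoids u,

$$\|x-x'\|^2=\|x-c(u)\|^2+\|x'-c(u)\|^2.\tag{2}$$

In the same way, if two paths part at siblings u and u′, their limits are at least $\|c(u)-c(u')\|>0$ apart. So the sets $K(v_j^i)$, $j\ge0$, $i\ge1$, partition S.

Give $K(v_j^i)$ probability $b_j2^{-i}$, divided equally among ordinary children at each subsequent level, and let Y be the label of $v_j^i$ on this set. Then $R^*=0$. We call $\bigcup_iK(v_j^i)$ the jth *chain*. Its probability is $b_j$.

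*The distances.* First,

$$\|x'-c(u)\|^2\ge r(u)^2/4,\qquad x'\in S(u).\tag{3}$$

This is clear on K(u). If the path takes l ordinary steps after u and then a special step, the left side is at least $(1-0.98^l+0.98^l/4)\,r(u)^2$.

For $u\ne v_0$, all points of $K(u^*)$ have the same squared distance h(u) from c(u). If u is an ordinary child of v, then $h(u)=(0.02+0.25+0.01)r(v)^2=0.28\,r(v)^2$. If u is special, then $h(u)=(0.52^2+0.01)r(u)^2=0.2804\,r(u)^2$. In both cases $0.28\,r(u)^2<h(u)<0.29\,r(u)^2$. We claim that

$$
\begin{aligned}
\|x'-c(u)\|^2&\ge0.27\,r(u)^2&&\text{for }x'\in S(u^*),\\
\|x'-c(u)\|^2&>h(u)&&\text{for }x'\in S\setminus(S(u)\cup S(u^*)).
\end{aligned}\tag{4}
$$

Suppose that $u=v^i$, and scale so that $r(u)=1$. The coordinate along $f_v$ alone shows that $\|x'-c(u)\|$ is

- at least 0.52 on $S(v^{i+1})$;
- at least 0.572 on $S(v^l)$ for $l\ge i+2$;
- at least 5 at all other points outside S(u).

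This proves (4) for special nodes.

For an ordinary child u of v we use induction on the depth, and scale so that $r(v)=1$. Then $\|x'-c(u)\|^2$ is

- at least $0.02+0.25=0.27$ on $S(v^1)$;
- at least $0.02+0.552^2>0.32$ on $S(v^i)$ for $i\ge2$;
- at least $0.04+0.98/4=0.285$ on S(u′) for another ordinary child u′, by (3);
- at least $0.02+0.27=0.29$ outside S(v), by (4) for v.

This proves the claim.

Now let u have index $J\ge1$, let $x\in K(u)$ have label y, and let B be the closed ball about x of squared radius $r(u)^2+h(u)<1.29\,r(u)^2$. We show that

$$K(u^*)\subset B\quad\text{and}\quad\mu_y(B)\le3b_J^2.\tag{5}$$

By (2) and (4), B contains $K(u^*)$ and meets S only in $S(u)\cup S(u^*)$. The points of this union are of four kinds.

- Points of $K(u^*)$ and $K(u^1)$ do not have label y.
- Points of $K(u^i)$, $i\ge2$, are at squared distance at least $(1+0.552^2)r(u)^2>1.3\,r(u)^2$ from x. They lie outside B.
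- Points of K(u) are at squared distance $2r(u)^2$ from x unless they descend from the same child of u as x. That part of K(u) has probability at most $b_J^2$.
- All remaining points lie in chains with index greater than J. These have total probability at most $2b_J^2$.

This proves (5).

*The probability of error.* Fix $t\in(0,1]$, and let $j=j(t)$ be the least $j\ge1$ with $b_j<2t$. Call a point *exceptional* if it lies in a chain with index at least j, or in a set $K(v_l^i)$ of probability less than 2t. The chains with index at least j have total probability at most $2b_j<4t$. Each of the other j chains contributes at most 4t. So the exceptional points have probability at most $4(j+1)t$.

Let $x\in K(v_l^i)$ be nonexceptional, with label y. Follow its path starting at $v_l^i$, and let u be the first node with index at least j. If $u=v_l^i$, then $\mu(K(u^*))=\mu(K(u))/2\ge t$. Otherwise u is an ordinary child of some $v_{l'}$ with $1\le l'<j$, and $\mu(K(u^*))=b_{l'}/2\ge t$. In both cases (5) and (B) give $a_{x,y}(t)\le3b_j^2\le12t^2$. Using $a_{x,y}(t)\le t$ at exceptional points, we obtain

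$$A(t):=E\,a_{X,Y}(t)\le4(j+1)t^2+12t^2\le20\,j(t)\,t^2.\tag{6}$$

Let T be the kth smallest of $T_2,\dots,T_n$, with $T=1$ if $k=n$. It is independent of $(X,Y,T_1,Y_1)$, and

$$ET^2=\frac{k(k+1)}{n(n+1)}\le\frac{2mk}{n^2}.$$

The expected number of points with label Y among the k nearest neighbors is $nEA(T)$, and a correct decision needs m of them. Put $s=n/k$. Use (6) when $T\ge s^{-2}$, noting that j(t) is nonincreasing, and use $A(T)\le T$ otherwise. Markov's inequality gives

$$1-R_{n,k}\le\frac nm\left(20\,j(s^{-2})\frac{2mk}{n^2}+s^{-2}\right)\le\frac{42\,j(s^{-2})}s.$$

If $s_{l-1}\le s<s_l$ with $l\ge2$, then $b_l<2s^{-2}$, so $42\,j(s^{-2})\le42\,l\le\omega(s)$. This covers every $s\ge s_1$. ∎

*Proof of Theorem 4:* Assume that $1-R_{n,k}=o(1/n)$. Then μ has no atom. Indeed, given that X equals an atom, the probability that all k neighbors lie at that atom and share the label Y has limit at least $2^{-k}$.

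Let (X′, Y′) be an independent copy of (X, Y), and put

$$F(r)=P(\|X-X'\|\le r),\qquad G(r)=P(\|X-X'\|\le r,\ Y=Y').$$

By separability, $F(r)>0$ for $r>0$. Since there are no atoms, $F(r)\to0$ as $r\downarrow0$. We will show that most close pairs have different labels, and then that this is impossible in Hilbert space.

Put $M=\mu(B(X,r))$ and $M'=\mu_Y(B(X,r))$, so that $EM=F(r)$. For $n=2^j\ge k$, consider the event

$$E_j=\{2^{-j-1}<M\le2^{-j},\ M'\ge M/10\}.$$

On this event, the conditional probability that $B(X,r)$ contains exactly k data points, all labeled Y, is

$$\binom nk(M')^k(1-M)^{n-k}\ge(20k)^{-k}e^{-1}.$$

Our assumption therefore gives $P(E_j)\le\varepsilon_j2^{-j}$, where $\varepsilon_j\to0$ and $\varepsilon_j$ does not depend on r.

For small r, choose the integer J with $1/40<4^JF(r)\le1/10$. Then $J\to\infty$ as $r\downarrow0$, and

$$E\big(M'I_{[M\le2^{-J}]}\big)\le\frac{F(r)}{10}+\sum_{j\ge J}\varepsilon_j4^{-j}=\left(\frac1{10}+o(1)\right)F(r).\tag{7}$$

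Let $H=\{x:\mu(B(x,r))>2^{-J}\}$. By Markov's inequality, $\mu(H)^2\le4^JF(r)^2\le F(r)/10$. A pair counted by G(r) has both members in H, or has $X\notin H$, or has $X'\notin H$. Each of the last two contributions equals the left side of (7). Hence $G(r)\le(0.3+o(1))F(r)$, and there is an $r_0>0$ such that

$$2G(r)-F(r)\le-F(r)/5,\qquad0<r\le r_0.$$

On a Hilbert space the kernel $e^{-s\|x-x'\|^2}$ is positive definite for every $s>0$ [13]. Consequently

$$
\begin{aligned}
0&\le E\big((2Y-1)(2Y'-1)e^{-s\|X-X'\|^2}\big)\\
&=\int_0^\infty\big(2G(r)-F(r)\big)\,2sr\,e^{-sr^2}\,dr\\
&\le-\tfrac15F(r_0/2)\big(e^{-sr_0^2/4}-e^{-sr_0^2}\big)+e^{-sr_0^2}.
\end{aligned}
$$

The last expression is negative for large s, a contradiction. ∎
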